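\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\def\Rr{\mathbb{R}^n}
\def\R{\mathbb{R}^{n\times n}}
\def\bC{{\bf C}}
\def\bd{{\bf d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\begin{center}
{\bf Column Sufficiency and an Optimal Bisection Method for the\\
Extended Horizontal Linear Complementarity Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we show that the column sufficient-$W$ property makes bisection work in every dimension. An Extended Horizontal Linear Complementarity Problem with $k+1$ matrices of order $n$ asks for points on $n$ polygonal curves with a prescribed sum. We solve it, or show that it has no solution, by looking up at most $n\lceil\log_2(k-1)\rceil$ interior vertices of each curve. This bound is independent of the numerical data and asymptotically optimal. It follows that the problem is polynomial-time equivalent to the $P$-matrix linear complementarity problem, even when $k$ is exponentially large. We also solve $0\in q+Mx+T(x)$, for a sufficient matrix $M$ and an arbitrary separable maximal monotone operator $T$, in time polynomial in the input size, the handicap of $M$ and $\log(1/\varepsilon)$.
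\end{abstract}

{\it MSC codes} 90C33, 65H10, 68Q25.

\section{Introduction}
Given $M\in\R$ and $q\in\Rr$, the linear complementarity problem (LCP) asks for $x\in\Rr$ with $x\wedge(Mx+q)=0$. Here $\wedge$ is the pointwise minimum, and $*$ will be the pointwise product. Cottle, Pang and Venkateswaran \cite{cpv} called $M$ column sufficient when
$$x*Mx\leq0\implies x*Mx=0,$$
and showed that exactly these matrices give a convex solution set for every $q$. If $M^T$ is column sufficient as well, then $M$ is called sufficient. Such a matrix has a finite handicap \cite{val}, and its LCP can be solved in time polynomial in the input size and the handicap \cite{kmny}; see \cite{env,mvv} for recent improvements.

The Extended Horizontal Linear Complementarity Problem, EHLCP$(\bC,\bd,q)$, is given by matrices $\bC=(C_0,\ldots,C_k)$ of order $n$, positive vectors $\bd=(d_1,\ldots,d_{k-1})$ and a vector $q$. It asks for $x_0,\ldots,x_k\in\Rr$ with
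\begin{equation}\label{ehlcp}
C_0x_0=q+\sum_{i=1}^kC_ix_i,\quad x_0\wedge x_1=0,\quad (d_i-x_i)\wedge x_{i+1}=0~~\forall i\in[k-1].
\end{equation}
Sznajder and Gowda \cite{sg} characterized unique solvability by the column $W$-property. Recently, Yadav and Palpandi \cite{yp} introduced the weaker column sufficient-$W$ (cS-$W$) property and proved that it makes the solution set convex.

The purpose of allowing $k>1$ is to model nonlinearity. Problem (\ref{ehlcp}) is a system $f_1(z_1)+\cdots+f_n(z_n)+q=0$ in which each $f_j$ is a polygonal curve with $k+1$ pieces. Separable systems arise in resistive networks \cite{sw} and in separable programming. A model of accuracy $\varepsilon$ generally needs $k$ to be a power of $1/\varepsilon$, so one wants methods whose cost depends on $\log k$ rather than on $k$.

Pivoting methods such as \cite{kat} cross the pieces one at a time. For the vertical problem with a $P$-matrix, Clarkson's algorithm takes time linear in $k$ when $n$ is fixed \cite{cla,gmrs}. Logarithmic bounds are known for separable convex optimization \cite{hs,chu,dong} and, counting evaluations only, for $\ell_p$-contractions \cite{cly,hlsw}. Interior point bounds for nonlinear problems assume a smoothness condition \cite{jrty}, and general Lipschitz systems need exponentially many evaluations \cite{hpv}.

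This raises the question: is column sufficiency, with no objective function, contraction or smoothness, enough for a logarithmic bound? We show that it is. Call it a \emph{probe} to look up one vertex on each of the $n$ curves. Our results are the following.
\begin{itemize}
\item[(i)] Under the cS-$W$ property, $n\lceil\log_2(k-1)\rceil$ probes suffice to solve the EHLCP exactly or to show that it has no solution (Theorem \ref{main}).
\item[(ii)] This is optimal, including the leading constant, when $\log n=o(\log k)$ (Theorem \ref{lower}). Under the weaker column $W_0$-property, $k-3$ probes can be necessary already for $n=2$.
\item[(iii)] The work between two probes is one $P$-matrix LCP of order $O(n^2\log k)$ and a polynomial-time computation (Theorem \ref{reduction}).
\item[(iv)] Every injective separable Lipschitz system can be solved at the same rate (Theorem \ref{injective}). The polynomial-time theory of the sufficient LCP extends to arbitrary separable monotone nonlinearities (Theorem \ref{poly}). A polynomial bound on evaluations remains true without separability (Theorem \ref{general}).
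\end{itemize}
Adaptive refinement of a piecewise linear model is an old device. The new ingredient is Lemma \ref{local}. It plays the role of the proximity theorem of Hochbaum and Shanthikumar \cite{hs}, but involves no subdeterminants or condition numbers. The counting argument that follows it is in the spirit of Clarkson \cite{cla}.

Section 2 collects definitions and known results. Section 3 proves the main theorem, and Section 4 shows its optimality. Section 5 relates the EHLCP to the $P$-matrix LCP, and Section 6 treats nonlinear systems.

\section{Notation and Preliminaries}
\subsection{Notation}
\begin{itemize}
\item[(i)] We write $[n]=\{1,\ldots,n\}$ and $t^+=\max\{t,0\}$. Scalar functions act on vectors coordinatewise.
\item[(ii)] The all-ones vector is $e$, the unit vectors are $e_j$, and $A_{.j}$ is the $j$th column of $A$. An unmarked norm is Euclidean, or spectral for a matrix.
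\item[(iii)] Vectors $u_0,\ldots,u_k\in\Rr$ are \emph{sign-consistent} if $u_i*u_l\geq0$ for all $i,l$.
\item[(iv)] We assume $k\geq2$, and put $N=k-1$ and $d_0=d_k=e$.
\end{itemize}

A \emph{column representative} of $\bC$ is a matrix whose $j$th column is one of $(C_0)_{.j},\ldots,(C_k)_{.j}$ for each $j$.

\begin{definition}[\cite{sg,yp}]\rm
The tuple $\bC$ has the
\begin{itemize}
\item[(i)] \emph{column $W$-property} if its column representatives have nonzero determinants of one sign;
\item[(ii)] \emph{column $W_0$-property} if these determinants are not all zero and no two have opposite signs;
\item[(iii)] \emph{cS-$W$ property} if every sign-consistent solution of $\sum_{i=0}^kC_iu_i=0$ satisfies $u_i*u_{i+1}=0$ for $0\leq i<k$.
\end{itemize}
\end{definition}
Part (iii) is the definition of \cite{yp}, written with $u_0=-x_0$ and $u_i=x_i$.

\begin{theorem}[\cite{sg,yp}]\label{known}
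The column $W$-property holds if and only if {\rm EHLCP}$(\bC,\bd,q)$ has a unique solution for all $\bd$ and $q$. It implies the cS-$W$ property, which in turn implies the column $W_0$-property.
\end{theorem}

A matrix $M$ is a $P$-matrix if $x*Mx\leq0$ implies $x=0$. A column sufficient matrix has nonnegative principal minors \cite{cps}. For $\kappa\geq0$, put $\psi_\kappa(t)=t+4\kappa t^+$. We write $M\in P_*(\kappa)$ if
$$\sum_{j=1}^n\psi_\kappa\big(x_j(Mx)_j\big)\geq0\quad\forall x\in\Rr.$$
The least such $\kappa$ is the \emph{handicap} of $M$. It is finite exactly when $M$ is sufficient \cite{val}.

\begin{theorem}[{\cite{kmny}; \cite[Theorem 1.5]{env}}]\label{ipm}
Let $M$ and $q$ be rational, and let $DM\in P_*(\kappa)$ for some positive diagonal matrix $D$, which need not be known. Then the LCP can be solved, or shown to have no solution, in time polynomial in the encoding length and $\kappa$.
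\end{theorem}

We use the standard size estimates of linear programming \cite{sch} and Hoffman's bound \cite{hof} in this form: if $A$ is rational of encoding length $L$, then the $\ell_\infty$-distance from $v$ to the cone $\{v':Av'\leq0\}$ is at most $2^{O(L)}\|(Av)^+\|_\infty$.

\subsection{The EHLCP as a separable system}
Define the nondecreasing functions
$$\xi_0(t)=\min\{t,0\},\quad \xi_i(t)=\min\{(t-i+1)^+,1\}~~(i\in[N]),\quad \xi_k(t)=(t-N)^+.$$
The complementarity conditions in (\ref{ehlcp}) say that, in each coordinate, the variables are filled in order. So they hold exactly when $x_0=-\xi_0(z)$ and $x_i=d_i*\xi_i(z)$ for all $i\in[k]$, for some $z\in\Rr$. Hence (\ref{ehlcp}) is equivalent to
\begin{equation}\label{sep}
F(z)+q=0,\qquad F(z)=\sum_{j=1}^nf_j(z_j),\qquad f_j(t)=\sum_{i=0}^k\xi_i(t)\,(d_i)_j\,(C_i)_{.j}.
\end{equation}
We identify a solution with its vector $z$. The curve $f_j$ has the vertices $f_j(0),\ldots,f_j(N)$ and ends in two rays. Conversely, up to translation, any $n$ such curves come from an EHLCP with $d_i=e$ whose columns are the slopes of the pieces.

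\begin{definition}\rm
A \emph{probe} at $p\in\{0,\ldots,N\}^n$ returns the vectors $f_1(p_1),\ldots,f_n(p_n)$. A method is given $k$, $q$, $C_0$, $C_1$, $C_k$ and the last vertices $f_j(N)$. It learns everything else through probes.
\end{definition}
For explicit data, the vertices are prefix sums and can be tabulated in $O(n^2k)$ operations. When the curves interpolate a nonlinear system, a probe is one evaluation of its nonlinearities.

\section{Bisection under the Column Sufficient-$W$ Property}
In this section, we compare the EHLCP with its coarse interpolants and derive the main theorem.

\begin{definition}\rm
A \emph{grid} is a tuple $G=(G_1,\ldots,G_n)$ with $\{0,N\}\subseteq G_j\subseteq\{0,\ldots,N\}$. A \emph{gap} of $G_j$ is an open interval $(a,b)$ between consecutive points of $G_j$ with $b-a\geq2$. Let $f_j^G$ agree with $f_j$ outside the gaps of $G_j$ and be affine on the closure of each gap. Put $F^G(z)=\sum_jf_j^G(z_j)$.
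\end{definition}

A solution of $F^G(z)+q=0$ can be very far from the solutions of (\ref{sep}). Still, it always locates at least one coordinate correctly.

\begin{lemma}\label{local}
Let $\bC$ have the cS-$W$ property, and let $F^G(z)=F(z^*)$. If some coordinate of $z$ lies in a gap, then there is an index $j$ for which $z_j$ and $z_j^*$ lie in the same gap of $G_j$.
\end{lemma}
\begin{proof}
Let $\xi_{ij}^G$ be obtained from $\xi_i$ by affine interpolation across the gaps of $G_j$. It is nondecreasing, and $f_j^G$ is given by (\ref{sep}) with $\xi_{ij}^G$ in place of $\xi_i$. Put
$$(u_i)_j=(d_i)_j\big(\xi_{ij}^G(z_j)-\xi_i(z_j^*)\big).$$
Then $\sum_iC_iu_i=F^G(z)-F(z^*)=0$.

Suppose that no gap contains both $z_j$ and $z_j^*$, for any $j$. Then the closed interval between $z_j$ and $z_j^*$ contains a point $w_j$ that lies in no gap. Indeed, take $w_j=z_j$ if $z_j$ lies in no gap, and otherwise take the endpoint of its gap on the side of $z_j^*$. Since $\xi_{ij}^G(w_j)=\xi_i(w_j)$,
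$$\frac{(u_i)_j}{(d_i)_j}=\big[\xi_{ij}^G(z_j)-\xi_{ij}^G(w_j)\big]+\big[\xi_i(w_j)-\xi_i(z_j^*)\big].$$
Each bracket is zero or has the sign of $z_j-z_j^*$. Thus $u_0,\ldots,u_k$ are sign-consistent.

Now choose $j$ with $z_j$ in a gap $(a,b)$. For $i=a+1$ and $i=a+2$, the function $\xi_{ij}^G$ increases strictly from $0$ to $1$ on $[a,b]$, so the first bracket is nonzero. Hence $(u_{a+1})_j(u_{a+2})_j\neq0$, contrary to the cS-$W$ property.
\end{proof}

We do not know which coordinate is the correct one, so we bisect in all of them.

\medskip\noindent{\bf Bisection method.} Start from a grid $G$ whose vertices are known.
\begin{itemize}
\item[1.] Find any solution $z$ of $F^G(z)+q=0$.
\item[2.] If no coordinate of $z$ lies in a gap, return $z$.
\item[3.] For every $j$ such that $z_j$ lies in a gap $(a,b)$, add $\lfloor(a+b)/2\rfloor$ to $G_j$. Obtain the new vertices by one probe, and go to Step 1.
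\end{itemize}

\begin{proposition}\label{proper}
Let $\bC$ have the cS-$W$ property, with $C_0=C_k$ nonsingular. If the initial gaps have length at most $\ell$, where $\ell\geq1$, then the bisection method returns a solution of {\rm(\ref{sep})} after at most $n\lceil\log_2\ell\rceil$ probes.
\end{proposition}
\begin{proof}
The map $F^G(z)-C_0z$ is continuous and bounded, so $F^G$ is onto by Brouwer's theorem. Thus Step 1 is always possible. For the same reason (\ref{sep}) has a solution $z^*$, which we fix. A point returned in Step 2 satisfies $F(z)=F^G(z)=-q$.

Let $\ell_j$ be the length of the current gap containing $z_j^*$, with $\ell_j=1$ if there is none. The nonnegative integer $\sum_j\lceil\log_2\ell_j\rceil$ is initially at most $n\lceil\log_2\ell\rceil$, and none of its terms ever increases. By Lemma \ref{local}, each execution of Step 3 bisects the gap containing $z_j^*$ for some $j$. This replaces $\ell_j\geq2$ by at most $\lceil\ell_j/2\rceil$, and so lowers the sum by at least one.
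\end{proof}

For a general cS-$W$ tuple, the problem or its interpolants may have no solution. The next lemma provides end rays that remove this difficulty.

\begin{lemma}\label{ray}
Let $\bC$ have the cS-$W$ property and put $R=C_0+C_1$. If $\mu,u_0,\ldots,u_k$ are sign-consistent and $R\mu+\sum_iC_iu_i=0$, then $\mu=0$. Consequently, $R$ is nonsingular and $(R,C_0,\ldots,C_k,R)$ has the cS-$W$ property.
\end{lemma}
\begin{proof}
The cS-$W$ property applies to $(u_0+\mu,u_1+\mu,u_2,\ldots,u_k)$ and gives $0=(u_0+\mu)*(u_1+\mu)\geq\mu*\mu$. Taking all $u_i=0$ shows that $R$ is nonsingular. For the longer tuple, take $\mu$ to be the sum of the first and last blocks of a sign-consistent solution. Both blocks vanish, and the cS-$W$ property of $\bC$ applies to the others.
\end{proof}

We now prove the main theorem.

\begin{theorem}\label{main}
There is a deterministic method which, for every $\bC$ with the cS-$W$ property and all $\bd$ and $q$, finds a solution of {\rm EHLCP}$(\bC,\bd,q)$ or shows that there is none, using at most $n\lceil\log_2(k-1)\rceil$ probes.
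\end{theorem}
\begin{proof}
For $\rho>0$, let $B_\rho=[-\rho,N+\rho]^n$. Let $f_j^\rho$ agree with $f_j$ on $[-\rho,N+\rho]$ and continue with slope $R_{.j}$ on both sides. Up to a translation and a relabelling of the vertices, $F^\rho(z)=\sum_jf_j^\rho(z_j)$ is the map of the tuple $(R,C_0,\ldots,C_k,R)$ with bounds $(\rho e,d_1,\ldots,d_N,\rho e)$.

The vertices at $-\rho$, $0$, $N$ and $N+\rho$ are known, and they leave only the gap $(0,N)$, if any. By Lemma \ref{ray} and Proposition \ref{proper}, bisection finds $z$ with $F^\rho(z)+q=0$ after at most $n\lceil\log_2N\rceil$ probes.

If $z\in B_\rho$, then $z$ solves (\ref{sep}). Conversely, suppose that (\ref{sep}) has a solution $z^*\in B_\rho$. Then $F^\rho(z)-F^\rho(z^*)=0$ is a sign-consistent relation as in Lemma \ref{ray}, with
$$\mu_j=\min\{z_j+\rho,0\}+(z_j-N-\rho)^+.$$
So $\mu=0$, which means $z\in B_\rho$. Thus the run decides solvability in $B_\rho$.

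It remains to avoid choosing $\rho$. In Step 1, split each axis into its current grid points, including $-\rho$ and $N+\rho$, and the open intervals that remain. Call a choice of one part on each axis a pattern. For a fixed pattern, the equation and the constraints are linear in $(z,\rho)$. Hence the values of $\rho$ for which the pattern contains a solution form an interval. These finitely many intervals cover $(0,\infty)$, and we always choose a pattern whose interval is unbounded.

Steps 2 and 3 depend only on the pattern. So every finite part of this run is a valid run for all large $\rho$, and the probe bound holds. If the final pattern lies in $B_\rho$, it gives a solution. Otherwise $B_\rho$ contains no solution for any large $\rho$, and the problem has none.
\end{proof}

\begin{rem}\rm
If $z$ and $z'$ are solutions, the cS-$W$ property forbids any of $0,\ldots,N$ to lie strictly between $z_j$ and $z_j'$. Hence two more probes, at the vertices next to $z$, determine the whole solution set.
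\end{rem}

The definition in \cite{yp} constrains only \emph{adjacent} products. This is all that Lemma \ref{local} needs, and it admits degenerate problems such as the following.

\begin{example}\rm
Let $M$ be column sufficient and $\bC=(I,M,I,M,\ldots)$. In a sign-consistent solution of $\sum_iC_iu_i=0$, let $v$ and $w$ be the sums of the odd and the even blocks. Then $v*Mv=-v*w\leq0$, so $v*w=0$. Thus $\bC$ has the cS-$W$ property. It lacks the column $W$-property if $M$ is singular.

For symmetric positive semidefinite $M$, this tuple expresses the optimality conditions for minimizing $\frac12x^TMx+q^Tx+\sum_j\varphi_j(x_j)$ over $x\geq0$, where the $\varphi_j$ are convex and piecewise linear. Theorem \ref{main} finds an exact minimizer, when one exists, with a number of probes bounded independently of $M$.
\end{example}

\section{Optimality of the Bound}
In one dimension, bisection needs about $\log_2k$ steps. A probe examines all $n$ curves at once, so one might hope to avoid the factor $n$. This is impossible.

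\begin{theorem}\label{lower}
Let $m\geq2$ be an integer with $(nm+1)2^m\leq k-1$. Every deterministic method that solves the EHLCP for all tuples with the column $W$-property makes at least $nm-1$ probes on some instance. Hence Theorem \ref{main} is optimal up to a factor $1+o(1)$ as $k\to\infty$ with $\log n=o(\log k)$.
\end{theorem}
\begin{proof}
Call the interval $(2^mb,2^m(b+1))$ block $b$. Choose $b_1=1$, $b_2,\ldots,b_n\in[nm]$ and $p_1,\ldots,p_n\in[2^m-1]$. Put
$$f_j(t)=g_j(t)e_j-h_j(t)e_{j+1},\qquad q=-\tfrac32e_1,$$
where the second term of $f_n$ is omitted, and $g_j,h_j$ are affine between consecutive integers. Let $g_j(t)=2^{-m}t$ outside block $b_j$, and inside it let
$$g_j(2^mb_j+i)=\begin{cases}b_j+i\,4^{-m}&\text{if }i<p_j,\\ b_j+\frac12&\text{if }i=p_j,\\ b_j+1-(2^m-i)4^{-m}&\text{if }i>p_j.\end{cases}$$
Let $h_j$ equal $b_{j+1}+\frac12$ at $2^mb_j+p_j$ and vanish at all other integers.

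Each $g_j$ is strictly increasing. So all column representatives are triangular with positive diagonal, and the column $W$-property holds. The equations are $g_1(z_1)=\frac32$ and $g_{j+1}(z_{j+1})=h_j(z_j)$, with solution $z_j=2^mb_j+p_j$. The data given at the start do not depend on the $b_j$ or $p_j$.

An adversary answers in $n$ phases of $m$ probes. At the start of phase $j$, the first $j-1$ curves and the number $b_j$ are fixed, and block $b_j$ of curve $j$ has not been probed. Each later curve $l$ is answered by $2^{-m}te_l$.

A probe of curve $j$ that misses $2^mb_j+p_j$ reveals at most the side on which this point lies. The adversary keeps the larger side, so at least $2^{m-r}-1$ values of $p_j$ remain possible after $r\leq m-1$ probes of the phase. If $j<n$, then on receiving the $m$th probe the adversary fixes $p_j$. It also chooses as $b_{j+1}$ a block of curve $j+1$ missed by all $jm$ probes so far, which exists because $jm<nm$. All earlier answers remain correct.

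After $nm-2$ probes, at least three values of $p_n$ are still possible, and they give different solutions. For the last claim, take $m=\lfloor\log_2N-\log_2(n\log_2N+1)\rfloor$.
\end{proof}

The next example shows that the cS-$W$ property cannot be replaced by the column $W_0$-property in Theorem \ref{main}.

\begin{example}\rm
Let $n=2$ and
$$f_1(t)=\big((t-N)^+,\,h(t)\big),\qquad f_2(t)=(0,t^+),\qquad q=(0,1).$$
Here $h$ is affine between consecutive integers. It vanishes at all integers, except possibly at one $p\in\{2,\ldots,N-1\}$, where $h(p)=-1$. The determinants of the column representatives take the values $0$ and $1$, so the column $W_0$-property holds. The system is solvable exactly when $p$ exists. Deciding this takes $N-2=k-3$ probes.
\end{example}

\section{Relation between the EHLCP and the $P$-matrix LCP}
We now account for the work in Step 1. The conversion to an LCP below is a horizontal analogue of the reduction of the vertical problem in \cite{two}.

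\begin{theorem}\label{reduction}
Let $\bC$ have the cS-$W$ property. Let the entries of $q$, $C_0$, $C_1$, $C_k$ and of all vertices be rational numbers of encoding length at most $L$. Then the EHLCP can be solved, or shown to have no solution, with at most $n\lceil\log_2N\rceil$ probes and at most $n\lceil\log_2N\rceil+1$ calls to a solver for $P$-matrix LCPs of order $O(n^2\log k)$. All other work takes time polynomial in $n$, $L$ and $\log k$.
\end{theorem}
\begin{proof}
In this proof, polynomial means polynomial in $n$, $L$ and $\log k$. Once a piece of each curve is fixed, (\ref{sep}) is a linear system of polynomial size. So we can choose $\rho$ of polynomial length such that $B_\rho$ contains a solution if there is any. We run the bisection method on $F^\rho$, as in Theorem \ref{main}. It suffices to carry out Step 1 with one call.

The equation in Step 1 has the form
\begin{equation}\label{coarse}
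q'+\sum_{j=1}^n\sum_{i=0}^{m_j}u_{ij}c_{ij}=0.
\end{equation}
Here $m_j$ is the number of grid points on curve $j$, so $\sum_jm_j=O(n^2\log k)$. The vectors $c_{0j}=c_{m_jj}=R_{.j}$ are the end slopes, and the other $c_{ij}$ are the chords between consecutive grid points. The variables satisfy $u_{0j}\leq0$, $u_{m_jj}\geq0$ and otherwise $0\leq u_{ij}\leq1$. They are filled in order: $u_{ij}>0$ only if $u_{i-1,j}$ is at its upper bound.

For $i\in[m_j]$, put
$$s_{ij}=\sum_{l\geq i}u_{lj},\qquad r_{1j}=-u_{0j},\qquad r_{ij}=1-u_{i-1,j}~~(i\geq2).$$
The conditions on $u$ clearly imply $r\wedge s=0$. Conversely, let $r\wedge s=0$ and $1\leq i<m_j$. Either $s_{i+1,j}>0$ and $u_{ij}=1$, or $s_{i+1,j}=0$ and $u_{ij}=s_{ij}\geq0$. So all the bounds hold, and $u_{ij}>0$ forces $s_{ij}>0$ and $r_{ij}=0$. Thus the conditions on $u$ are equivalent to $r\wedge s=0$.

Replace every $c_{ij}$ in (\ref{coarse}) by $c_{ij}+\delta R_{.j}$, where $0<\delta\leq1$. The vector $s$ determines the $u_{ij}$ with $i\geq1$. Since $R$ is nonsingular, the perturbed equation then determines the $u_{0j}$. Hence $r=\widehat Ms+\widehat q$, and the perturbed problem is an LCP.

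We claim that $\widehat M$ is a $P$-matrix. Let $s*\widehat Ms\leq0$, and let $u$ be the corresponding solution of the homogeneous perturbed equation. Then $(\widehat Ms)_{ij}=-u_{i-1,j}$, so $u_{i-1,j}s_{ij}\geq0$. If $u_{ij},\ldots,u_{m_jj}$ have a common weak sign, then either they all vanish or their sum $s_{ij}$ is nonzero. In both cases $u_{i-1,j},\ldots,u_{m_jj}$ have a common weak sign. By backward induction, so do $u_{0j},\ldots,u_{m_jj}$. Each $c_{ij}$ is a nonnegative combination of $(C_0)_{.j},\ldots,(C_k)_{.j}$. So Lemma \ref{ray} applies with $\mu_j=\delta\sum_iu_{ij}$, and gives $u=0$ and $s=0$.

Let $u^\delta$ be the solution returned by the solver. Its middle variables lie in $[0,1]$, the equation bounds $u^\delta_{0j}+u^\delta_{m_jj}$, and at most one of these two terms is nonzero. Thus $u^\delta$ violates (\ref{coarse}) by at most $2^{\pi}\delta$ in the $\ell_1$-norm, for a polynomial $\pi$ independent of $\delta$.

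Fix closed pieces containing $u^\delta$ and minimize the $\ell_1$-violation of (\ref{coarse}) over them. This is a linear program of polynomial size whose data do not involve $\delta$. Its value is zero or at least $2^{-\pi'}$, for a polynomial $\pi'$. With $\delta=2^{-\pi-\pi'-1}$ the value is zero, and the linear program gives an exact solution of (\ref{coarse}).
\end{proof}

\begin{rem}\rm
An LCP with a $P$-matrix $M$ is the EHLCP of the tuple $(I,M,M)$, which has the column $W$-property. So the two problems are polynomial-time equivalent, even when $k$ is exponential in the running time. We do not claim a polynomial algorithm for either problem in full generality.
\end{rem}

\section{Nonlinear Systems}
Since the cost depends only on $\log k$, we can interpolate a nonlinear system on an exponentially fine grid. Our first result involves no bound on the inverse of the map.

\begin{theorem}\label{injective}
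Let $f_j:[0,1]\to\Rr$ be Lipschitz, with constants summing to $\Lambda$, and let $F(z)=\sum_jf_j(z_j)$ be injective on $[0,1]^n$. Suppose that $F+q$ has a zero, and that $\|F+q\|>\varepsilon>0$ on the boundary of the cube. Then bisection finds $z$ with $\|F(z)+q\|\leq\varepsilon$ after evaluating each $f_j$ at most $n\lceil\log_2(\Lambda/\varepsilon)\rceil+2$ times.
\end{theorem}
\begin{proof}
For a box $B=\prod_j[a_j,b_j]$ with nonempty interior, multilinearity gives
$$\det\big[f_1(b_1)-f_1(a_1),\ldots,f_n(b_n)-f_n(a_n)\big]=\int_B\det F'(z)\,dz.$$
An injective continuous map has constant local degree $\pm1$, so $\det F'$ has one weak sign almost everywhere. By the area formula, the integral has absolute value $\mathrm{vol}\,F(B)$, which is positive by invariance of domain. Hence all these determinants are nonzero and of one sign.

The hypotheses give $\varepsilon<\Lambda$. Let $N=\lceil\Lambda/\varepsilon\rceil$, interpolate each $f_j$ at the multiples of $1/N$, and continue it on both sides with slope $f_j(1)-f_j(0)$. The resulting map $\widetilde F$ belongs to a tuple with the column $W$-property and $C_0=C_k$. On the cube, $\|\widetilde F-F\|\leq\varepsilon$. By homotopy invariance of the degree, the unique zero $z$ of $\widetilde F+q$ lies in the cube, and so $\|F(z)+q\|\leq\varepsilon$. Proposition \ref{proper} finds $z$.
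\end{proof}

Next we consider the inclusion
\begin{equation}\label{incl}
0\in q+Mx+T(x),\qquad T(x)=T_1(x_1)\times\cdots\times T_n(x_n),
\end{equation}
where each $T_j$ is a maximal monotone operator on $\mathbb R$. The LCP is the case where $T$ is the normal cone of the nonnegative orthant. In general, $T_j$ may have jumps, flat parts and infinitely many kinks.

The resolvent $J_j=(I+T_j)^{-1}$ is nondecreasing and $1$-Lipschitz. Put $J(z)=(J_j(z_j))_j$ and
$$\Phi(z)=q+MJ(z)+z-J(z).$$
Then $x=J(z)$ solves (\ref{incl}) with $q$ replaced by $q-\Phi(z)$. We assume an oracle that evaluates $J$ to any requested precision.

\begin{theorem}\label{poly}
Let $M$ be column sufficient, and let $M,q$ be rational with total encoding length $L$. Let an integer $\rho\geq1$ be given such that {\rm(\ref{incl})} has a solution $x^*$ with $\|x^*\|_\infty+\|Mx^*+q\|_\infty\leq\rho$. Let $0<\varepsilon<1$.
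\begin{itemize}
\item[\rm(i)] A point $z$ with $\|\Phi(z)\|_\infty\leq\varepsilon$ can be found with $O\big(n(L+\log(\rho/\varepsilon))\big)$ evaluations of $J$, as many $P$-matrix LCPs, and further work polynomial in $L$ and $\log(\rho/\varepsilon)$.
\item[\rm(ii)] If $DM\in P_*(\kappa)$ for some positive diagonal matrix $D$, then such a point can be found in time polynomial in $L$, $\log(\rho/\varepsilon)$ and $\kappa$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The point $z^*=x^*-(Mx^*+q)$ lies in $B=[-\rho,\rho]^n$ and satisfies $J(z^*)=x^*$ and $\Phi(z^*)=0$. In particular, $|J_j|\leq3\rho$ on $[-\rho,\rho]$.

Let $N\geq4$ and $h=2\rho/N$. At each $t\in\{-\rho,-\rho+h,\ldots,\rho\}$, let $\widetilde J_j(t)$ be a rational number within $h/(4N)$ of $(1-2/N)J_j(t)+t/N$. It is computed from the oracle only when needed. Interpolate these values, and continue with slope $\frac12$ outside $[-\rho,\rho]$. All slopes of $\widetilde J_j$ lie in $(0,1)$, and $|\widetilde J_j-J_j|\leq\eta:=10\rho/N$ on $[-\rho,\rho]$.

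Let $\widetilde\Phi$ be $\Phi$ with $\widetilde J$ in place of $J$, and put $c=1+\|M\|_\infty$. Then $\|\widetilde\Phi-\Phi\|_\infty\leq c\eta$ on $B$. The equation $\widetilde\Phi=0$ is an EHLCP whose column representatives are $M\Theta+I-\Theta$, where $\Theta$ is diagonal with entries in $(0,1)$. Their determinants are positive, by expansion in the principal minors of $M$. So Theorem \ref{reduction} finds the zero $z$ of $\widetilde\Phi$.

Let $\bar z$ be the projection of $z$ onto $B$, and write $z-\bar z=2\mu$. Put $v=\widetilde J(z)-\widetilde J(z^*)$ and $w=z-z^*-v$. Both $v_j$ and $w_j$ have the sign of $z_j-z_j^*$, and both have absolute value at least $|\mu_j|$. Moreover,
$$\|Mv+w\|_\infty=\|\widetilde\Phi(z^*)\|_\infty\leq c\eta.$$
Choose $s\in\{\pm1\}^n$ with $s*v\geq0$ and $s*w\geq0$. By column sufficiency, every point of the cone
$$\{(v',w'):Mv'+w'=0,\ s*v'\geq0,\ s*w'\geq0\}$$
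satisfies $v'*w'=0$. By Hoffman's bound, $(v,w)$ is within $2^{O(L)}\eta$ of this cone. Therefore $|\mu_j|\leq\min\{|v_j|,|w_j|\}\leq2^{O(L)}\eta$. Since $\widetilde\Phi(\bar z)=-(I+M)\mu$, we get
$$\|\Phi(\bar z)\|_\infty\leq c\,(\|\mu\|_\infty+\eta)\leq2^{O(L)}\rho/N.$$
It suffices to take $N=2^{O(L)}\lceil\rho/\varepsilon\rceil$ and return $\bar z$.

(ii) The tuple of $\widetilde\Phi$ has $C_0=C_k=(I+M)/2$, so Proposition \ref{proper} applies directly. We show that Step 1 can be done by Theorem \ref{ipm}. In terms of $x$, its equation is $q+Mx+\widehat T(x)=0$. Each $\widehat T_j$ is a piecewise linear function with positive slopes and polynomially many breakpoints.

Choose $\sigma>0$ smaller than all these slopes. Fix $j$, let $t_1<\cdots<t_r$ be the breakpoints of $\widehat T_j$, and put $t_{r+1}=\infty$. Then
$$\widehat T_j(x_j)=\text{const}+\sigma x_j-\gamma_0p_0+\sum_{l=1}^r\gamma_lp_l,$$
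where all $\gamma_l>0$, $p_0=(t_1-x_j)^+$ and $p_l=\min\{(x_j-t_l)^+,t_{l+1}-t_l\}$. With $\lambda_r=0$, these values of $p_l$ are characterized by
\begin{align*}
p_0\wedge\gamma_0(p_0+x_j-t_1)&=0,\\
p_l\wedge\big(\gamma_l(p_l-x_j+t_l)+\lambda_l\big)&=0\quad(l\in[r]),\\
\lambda_l\wedge(t_{l+1}-t_l-p_l)&=0\quad(l\in[r-1]).
\end{align*}
As $M+\sigma I$ is nonsingular, we can eliminate $x$. This leaves a solvable LCP of polynomial size, with one group of variables $(p,\lambda)$ for each $j$. Let $\widehat M$ be its matrix.

Take any vector $y$ of these variables, and let $x$ be determined from $y$ by the homogeneous equation. The entries of $y*\widehat My$ in group $j$ add up to
$$\sum_{l=0}^r\gamma_lp_l^2-x_j\Big(-\gamma_0p_0+\sum_{l=1}^r\gamma_lp_l\Big)=\sum_{l=0}^r\gamma_lp_l^2+x_j\big((M+\sigma I)x\big)_j\geq x_j(Mx)_j.$$
Let $\widehat D$ multiply the rows of group $j$ by $D_{jj}$. Since $\psi_\kappa$ is nondecreasing and subadditive,
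$$\sum_i\psi_\kappa\big(y_i(\widehat D\widehat My)_i\big)\geq\sum_j\psi_\kappa\big(x_j(DMx)_j\big)\geq0.$$
Thus $\widehat D\widehat M\in P_*(\kappa)$, and Theorem \ref{ipm} completes the proof.
\end{proof}

Finally, we drop separability. By multilinearity, the column $W$-property says that the convex hull of the column representatives contains only nonsingular matrices. This condition alone bounds the number of evaluations, with an extra factor $n$ and with no bound on the running time. The proof adapts the centerpoint method developed for $\ell_p$-contractions in \cite{cly,hlsw}.

\begin{theorem}\label{general}
Let $\mathcal A$ be a known compact convex set of nonsingular matrices, with $\|A\|\leq1$ and $\|A^{-1}\|\leq\chi$ for all $A\in\mathcal A$. Let $F:\Rr\to\Rr$ satisfy $F(x)-F(z)\in\mathcal A(x-z)$ for all $x,z$, and have a zero $z^*$ with $\|z^*\|\leq1$. For $0<\varepsilon<\frac12$, a point within $\varepsilon$ of $z^*$ can be found with $O(n^2\log(\chi/\varepsilon))$ evaluations of $F$.
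\end{theorem}
\begin{proof}
Let $g(u)$ be the point of least norm in the compact convex set $\mathcal Au$. The map $g$ is continuous, odd and positively homogeneous. It satisfies $\|g(u)\|\geq\|u\|/\chi$, and $\langle g(u),Au\rangle\geq\|g(u)\|^2$ for all $A\in\mathcal A$.

Let $S\subset\Rr$ be finite and nonempty. Let $Z(x)$ be the intersection of the sets $\mathrm{conv}\{g(x-z):z\in S'\}$ over all $S'\subseteq S$ with $|S'|>\frac n{n+1}|S|$. Any $n+1$ such subsets $S'$ have a common element, so $Z(x)$ is nonempty by Helly's theorem. The map $Z$ is upper semicontinuous with compact convex values.

On a sphere $\|x\|=r$ of large radius, homogeneity and continuity of $g$ place $Z(x)$ within $r/(2\chi)$ of $g(x)$. So the straight homotopy from $Z$ to $g$ avoids $0$ there. The degree of $g$ is odd by Borsuk's theorem. Degree theory for convex-valued maps \cite{cl} now gives a point $x$ with $0\in Z(x)$. For this $x$ and every $y$, the set
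$$S_y=\{z\in S:\langle g(x-z),y\rangle>0\}$$
has at most $\frac n{n+1}|S|$ elements, because $0\notin\mathrm{conv}\{g(x-z):z\in S_y\}$.

Put $\delta=\varepsilon/(\chi(\chi+1))$. Start with a $\delta$-net $S$ of the unit ball with at most $(3/\delta)^n$ points, and fix $z^0\in S$ within $\delta$ of $z^*$. Choose $x$ as above and evaluate $y=F(x)$, so that $y=A(x-z^*)$ for some $A\in\mathcal A$. If $\|y\|\leq(\chi+1)\delta$, then $\|x-z^*\|\leq\varepsilon$ and we stop. Otherwise $\|x-z^0\|>\chi\delta$, and
$$\langle g(x-z^0),y\rangle\geq\|g(x-z^0)\|\big(\|g(x-z^0)\|-\delta\big)>0.$$
We then replace $S$ by $S_y$ and repeat. As $z^0$ is never removed, there are at most $n(n+1)\ln(3/\delta)$ repetitions.
\end{proof}

Theorem \ref{general} applies, for instance, to the vertical problem $\min_i(C_iz+q_i)=0$ when $(C_0^T,\ldots,C_k^T)$ has the column $W$-property. It also applies to contractions in any known norm, with $\mathcal A$ a multiple of a ball around $I$ in the corresponding operator norm.

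\section{Conclusion}
We have shown that the cS-$W$ property, which was introduced to obtain convex solution sets, also lets every coarse model of an EHLCP locate one coordinate of the solution. This gives a bisection method with an asymptotically optimal number of probes, an equivalence with the $P$-matrix LCP, and an algorithm for separable nonlinear problems that is polynomial in the handicap. Each probe reads $n$ vertices, so the method reads $O(n^2\log k)$ vertices in total. We do not know whether $O(n\log k)$ individually chosen vertices always suffice.

\end{document}
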